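\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Tight Conditional Lower Bounds for Low Rank Approximation\\ by Tensor Rings and Strips}
\author{Claude}
\date{Autonomous unpublished manuscript}

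\begin{document}
\maketitle

\begin{abstract}
Mahankali, Woodruff and Zhang compete with the best rank-$k$ tensor network on a graph with cycles by outputting a tree network of rank $k^{O(\deg\cdot\tw)}$, where $\deg$ and $\tw$ are the maximum degree and treewidth of the graph. For a tensor ring, passing to a tree squares the rank. Under average-case hardness assumptions, we show that on long rings and strips no polynomial-time algorithm does better than passing to a tensor train, whatever format it outputs.

Assuming that tensor PCA is hard, the optimal bicriteria rank for tensor rings is $k^2$: for every $\eta>0$, rank $k^{2-\eta}$ is impossible on long enough rings. Assuming also that local pseudorandom generators exist, we determine the exact exponents for long grids and tori of every fixed width $w\ge3$. Although a rank-$k$ network has only $k^4$ parameters per vertex, the optimal output size is $k^{2w}$ for the grid and $k^{4w}$ for the torus. The optimal bicriteria ranks on the same graph are $k^{w/2}$ and $k^{w}$. Under the same two assumptions, the exponent $O(\deg\cdot\tw)$ is optimal in the worst case. These statements ignore factors polynomial in the mode dimension and the length of the network. The lower bounds hold for every constant approximation factor, and for dense $2\times\cdots\times2$ inputs. Our main construction makes a network of small tensors simulate a pseudorandom CP decomposition whose rank is nearly the full capacity of a cut.
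\end{abstract}

\section{Introduction}

A tensor network represents a large tensor as the contraction of many small ones, placed at the vertices of a graph. When the graph is a tree, a good representation can be found with linear algebra \cite{Ose11,MWZ22}. Graphs with cycles, such as rings \cite{ZZX16} and grids, can be far more economical than trees \cite{YL18}. This paper asks whether an efficient algorithm can realize those savings.

\begin{definition}[Tensor Network]
Let $\calG=(V,E)$ be a graph. A \textbf{network of rank $k$} on $\calG$, with mode dimension $n$, is a tensor $T\in\R^{[n]^V}$ of the form
\[
T\big((i_v)_{v\in V}\big)=\sum_{z\in[k]^E}\ \prod_{v\in V}U_v\big(i_v,(z_e)_{e\ni v}\big),
\]
where each $U_v$ is a real tensor with $nk^{\deg(v)}$ entries. We call $z_e$ the \textbf{label} of the edge $e$.
\end{definition}

\begin{problem}[Tensor Network Approximation]\label{prob:main}
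Given $\calG$, $k$ and $A\in\R^{[n]^V}$, an algorithm with approximation factor $C$ must output, with probability at least $2/3$, a tensor $B$ such that $\|A-B\|_F\le C\|A-T\|_F$ for every network $T$ of rank $k$ on $\calG$.
\end{problem}

The goal is to make $B$ small. If $B$ is itself a network on $\calG$, its rank is called the \emph{bicriteria rank}. Mahankali, Woodruff and Zhang \cite{MWZ22} solve Problem~\ref{prob:main} with $C=1+\eps$ on every graph. They show that a rank-$k$ network on $\calG$ is also a tree network of rank $k^{O(\deg(\calG)\tw(\calG))}$, and then run a bicriteria algorithm for trees. On a ring, this approach returns a tensor train with about $k^4$ parameters per vertex, while the ring it competes with has about $k^2$. Since the approach discards the cycles at its first step, one might expect an algorithm that keeps them to do better.

To rule out such an algorithm, we need a measure of size that does not depend on the output format.

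\begin{definition}[Output Size]\label{def:size}
An algorithm has \textbf{output size} $P=P(\calG,n,k)$ if, for each $(\calG,n,k)$, all of its possible outputs lie in the union of the images of at most $2^P$ polynomial maps, each with $P$ real variables and degree at most $P$.
\end{definition}

This covers any description by $P$ bits, and any network with $P$ real parameters on a fixed graph. Letting the graph depend on $A$ costs a logarithmic factor. In our lower bounds, \emph{polynomial time} means polynomial in $k$ and in the bit length of the dense array $A$. We require that the entries of $B$ can be listed in this time.

We study networks that are long in one direction.

\begin{definition}[Strip]\label{def:strip}
A \textbf{$c$-strip} of length $L\ge3$ is a graph whose vertices are partitioned into \textbf{blocks} $V_1,\dots,V_L$ such that:
\begin{enumerate}
\item each block induces a connected subgraph, and some edge joins $V_l$ to $V_{l+1}$ for each $l<L$;
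\item at most $c$ edges leave $V_1\cup\dots\cup V_l$, for each $l$;
\item there are $w_1$ paths and $w_2$ cycles, pairwise edge-disjoint and each meeting every block, with $w_1+2w_2=c$. We call them \textbf{wires}.
\end{enumerate}
\end{definition}

A ring is a $2$-strip with a single wire. The $w\times L$ grid is a $w$-strip and the $w\times L$ torus is a $2w$-strip, with the columns as blocks and the rows as wires.

\subsection{Our Contributions}

We use two standard assumptions. The first is the hardness of tensor PCA \cite{MR14} at signal strengths polynomially below the threshold of the known algorithms.

\begin{assumption}[Tensor PCA]\label{as:pca}
Fix $q\ge3$ and $\alpha>0$. Let $Z\in\R^{[M]^q}$ have i.i.d.\ $N(0,1)$ entries, and let $v_1,\dots,v_q$ be independent and uniform in $\{\pm1\}^M$. No randomized polynomial-time test distinguishes
\[
Y=Z\qquad\text{from}\qquad Y=M^{-q/4-\alpha}\,v_1\otimes\cdots\otimes v_q+Z
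\]
with both error probabilities tending to $0$ along an infinite sequence of $M$. The test may read polynomially many bits of each entry.
\end{assumption}

Evidence for it includes sum-of-squares and low-degree lower bounds \cite{HKP17,KWB22}, and a reduction from a variant of hypergraph planted clique \cite{BB20}. The second assumption is the existence of pseudorandom generators in $\mathsf{NC}^0$ with polynomial stretch \cite{Gol00,IKOS08,App13}.

\begin{assumption}[Local Pseudorandom Generators]\label{as:prg}
There are a constant $t$ and maps $\mathsf{Gen}_n:\{\pm1\}^n\to\{\pm1\}^{n^2}$, each of whose output bits depends on at most $t$ input bits, such that every polynomial-size circuit family has advantage $n^{-\omega(1)}$ in distinguishing the output on a uniform seed from a uniform string.
\end{assumption}

Any output length $n^{1+\Omega(1)}$ gives output length $n^2$ after a constant number of compositions.

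\subsubsection{The Optimal Output Size}

Our main result is that $2c$ is the right exponent of $k$ for long $c$-strips.

\begin{theorem}[Lower Bound]\label{thm:lower}
Suppose Assumptions~\ref{as:pca} and~\ref{as:prg} hold. For every $c\ge1$, $\eta\in(0,1)$ and $\beta\ge0$, there are $\zeta>0$ and $L_0$ such that no polynomial-time algorithm for Problem~\ref{prob:main} has approximation factor $O(k^\zeta)$ and output size
\[
O\big((nL)^\beta\,k^{2c-\eta}\big).
\]
This holds even when the inputs are restricted in either of the following ways.
\begin{enumerate}
\item[(a)] The graph is any one fixed $c$-strip of length $L\ge L_0$, and $n$ and $k$ vary.
\item[(b)] The mode dimension is $n=2$. The graph ranges over any one family $(\calG_L)_{L\ge3}$ of $c$-strips, where $\calG_L$ has $L$ blocks of bounded size and can be constructed, together with its blocks, in time $\poly(L)$.
\end{enumerate}
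For strips with a single wire, and in particular for rings, Assumption~\ref{as:pca} alone suffices.
\end{theorem}

The matching upper bound is the tensor train algorithm of \cite{MWZ22}, run with one mode per block. On grids and tori, the resulting train can be folded back into the graph so that all four edges at a vertex are used.

\begin{theorem}[Upper Bound]\label{thm:upper}
On a $c$-strip with blocks of at most $b$ vertices, Problem~\ref{prob:main} can be solved with approximation factor $1+\eps$ and output size $O(n^bL^3k^{2c}\eps^{-2}\log^2L)$, in polynomially many arithmetic operations for fixed $b$ and $c$. On a ring, the output can be taken to be a ring of rank $O(Lk^2\eps^{-1}\log L)$. On a grid or torus of width $w\ge3$, it can be taken to be a network on the same graph of rank $O\big(n^wk^{c/2}\sqrt{L\eps^{-1}\log L}\big)$.
\end{theorem}

\subsubsection{The Optimal Bicriteria Rank}

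\begin{corollary}\label{cor:rank}
Fix an approximation factor $C>1$. Consider polynomial-time algorithms that work for all lengths $L$ and output a network on the input graph of rank $\poly(n,L)\cdot k^\rho$. Under Assumption~\ref{as:pca}, the smallest achievable $\rho$ for rings is $2$. Under Assumptions~\ref{as:pca} and~\ref{as:prg}, for each fixed $w\ge3$, it is $w/2$ for $w\times L$ grids and $w$ for $w\times L$ tori.
\end{corollary}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Graph & Size of rank-$k$ network & Output size & Bicriteria rank & Assumptions\\ \hline
Ring & $k^2$ & $k^4$ & $k^2$ & \ref{as:pca}\\ \hline
$w\times L$ grid & $k^4$ & $k^{2w}$ & $k^{w/2}$ & \ref{as:pca}, \ref{as:prg}\\ \hline
$w\times L$ torus & $k^4$ & $k^{4w}$ & $k^{w}$ & \ref{as:pca}, \ref{as:prg}\\ \hline
\end{tabular}
\caption{Optimal powers of $k$ for polynomial-time algorithms, for fixed $w\ge3$ and unbounded $L$. Factors $\poly(n,L)$ are omitted. With unlimited time, rank $k$ suffices in every row.}
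\end{table}

\subsubsection{General Tensor Networks}

The product of degree and treewidth in the exponent of \cite{MWZ22} also cannot be improved, for example to their sum.

\begin{corollary}\label{cor:degtw}
Suppose Assumptions~\ref{as:pca} and~\ref{as:prg} hold. For all integers $\Delta\ge1$ and $w\ge2$, there is a family of graphs of maximum degree at most $2\Delta+2$ and treewidth at most $w$ on which no polynomial-time algorithm has a constant approximation factor and output size $\poly(n,|V|)\cdot k^{2\Delta w-\eta}$, for any $\eta>0$.
\end{corollary}

\begin{remark}[Scope]
In Theorem~\ref{thm:lower}(a), our proof gives $L_0=O((1+\beta)/\eta)$ for rings and $L_0=\exp(O(c(c+\beta)/\eta))$ in general. It does not determine the exponent for short rings or square grids. The hard inputs lie at relative distance $k^{-\Omega(1)}$ from a rank-$k$ network, so we make no claim about inputs promised to have rank exactly $k$.
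\end{remark}

\paragraph{Techniques}
The wires of a $c$-strip can share a summation index $r$ with about $k^c$ values. The obvious cryptographic instance writes $r$ on the open modes and weights it by a pseudorandom sign. It has $k^c$ nonzero entries, so it yields only half of the exponent, and for a ring it yields nothing beyond counting parameters. To double the exponent we keep $r$ hidden, and use a noisy version of
\[
\sum_{r}x_1(r,\cdot)\otimes\cdots\otimes x_q(r,\cdot),\qquad x_i(r,\cdot)\in\{\pm1\}^n.
\]
With random tables $x_i$ and slightly more than $n^{q/2}$ values of $r$, we show that Assumption~\ref{as:pca} prevents any substantial compression of these $n^q\approx k^{2c}$ entries.

Such a tensor does not fit in a wide strip. Its tables contain more than $k^c$ random bits, while a grid vertex holds about $k^4$ numbers and sees only a small part of $r$. We therefore make the tables pseudorandom and let the network compute them. The computation must take up almost none of the capacity of a cut, since any constant fraction would be lost from the exponent. We leave $r$ in place on the wires and pass a small state from block to block. Each block reads one digit of $r$, and intermediate values are recomputed instead of stored. Finally, whether an approximation algorithm has succeeded can be checked from the tables. An algorithm that succeeds on pseudorandom tables must therefore succeed on random ones, even though those lie outside its guarantee.

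\subsection{Comparison to Prior Work}

We know of no earlier superlinear lower bound on the bicriteria rank of polynomial-time algorithms for tensor rings, and no earlier tight exponent for grids or tori. The existing negative results are of three kinds.
\begin{enumerate}
\item \emph{Separations between formats.} Some rank-$k$ rings have tensor train rank $k^2$; see \cite{YL18}, and \cite{JCD26} for a recent explicit family. These examples limit algorithms that output a train. They say nothing about algorithms that output a ring, or anything else.
\item \emph{Hardness at the exact rank.} The worst-case lower bounds for rank-one approximation in \cite{HL13,SWZ19,MWZ22} require both output rank one and a small $\eps$. Ours allow a polynomially larger rank and a growing approximation factor, at the price of average-case assumptions.
\item \emph{Hardness of contraction.} It is suggested in \cite{MWZ22} that the hardness of contracting grid networks \cite{HHEG20} is an obstacle to converting them into trees. All networks considered here can be contracted in polynomial time, so our obstacle is a different one.
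\end{enumerate}

The closest work to our average-case step is that of Wein \cite{Wei23}, who shows that low-degree polynomials cannot recover the largest component of a random CP decomposition of rank above $n^{q/2}$. We need a statement about arbitrary algorithms and output formats, which we prove in Appendix~\ref{sec:average}. Its proof uses Occam's razor \cite{BEHW87}, and amplifies a small advantage by resampling, in the spirit of work on planted clique \cite{HS24,NR25}.

That a cycle of rank $k$ can share nearly $k^2$ values is due to Strassen \cite{Str87} for the triangle and to Vrana and Christandl \cite{VC17} in general. We use an exact version based on Behrend's spheres \cite{Beh46}. Our pseudorandom tables follow the tree construction of Goldreich, Goldwasser and Micali \cite{GGM86}, and exchanging them for random tables is the argument behind natural proofs \cite{RR97}.

\appendix
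\section*{Table of Contents for the Appendices}
\begin{itemize}
\item Appendix~\ref{sec:prelim} collects three standard tools.
\item Appendix~\ref{sec:average} shows that noisy random CP decompositions cannot be compressed.
\item Appendix~\ref{sec:simulate} builds pseudorandom CP decompositions inside a strip.
\item Appendix~\ref{sec:lower} proves Theorem~\ref{thm:lower}.
\item Appendix~\ref{sec:upper} proves Theorem~\ref{thm:upper} and the corollaries.
\item Appendix~\ref{sec:related} discusses further related work.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

We treat tensors as vectors when taking inner products. We write $\|\cdot\|_1$ for the entrywise $\ell_1$ norm and $\odot$ for the entrywise product. The function $\sign$ acts entrywise, with $\sign(0)=0$. Logarithms are natural unless a base is shown.

\begin{lemma}[Sign Patterns \cite{War68}; see \cite{Alo95}]\label{lem:warren}
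Let $p_1,\dots,p_N$ be real polynomials of degree at most $D\ge1$ in $P\le N$ variables. Then $(\sign p_i(y))_{i\le N}$ takes at most $(8eDN/P)^P$ values as $y$ ranges over $\R^P$.
\end{lemma}

In particular, an algorithm with output size $P\le N$ produces at most $(16eN)^P$ sign patterns on any fixed set of $N$ entries.

\begin{lemma}[Matrix Chernoff Bound; Theorem 5.1.1 of \cite{Tro15}]\label{lem:chernoff}
If $Q_1,\dots,Q_R$ are independent positive semidefinite $N\times N$ matrices with $\|Q_r\|_2\le\Lambda$, then $\E\|\sum_rQ_r\|_2\le2\|\sum_r\E Q_r\|_2+\Lambda\log N$.
\end{lemma}

The last tool is the usual variance bound for $U$-statistics \cite{Hoe48}.

\begin{lemma}[Averaging over Subsets]\label{lem:var}
Let $(\xi_i)$ be finitely many independent random variables, and let $\sigma$ be drawn independently from a finite set. Suppose that $f_\sigma$ is a square-integrable function of $(\xi_i)_{i\in I_\sigma}$, and that $\Pr_\sigma[i\in I_\sigma]\le p$ for every $i$. Then $\Var_\xi(\E_\sigma f_\sigma)\le p\,\E_\sigma\E_\xi f_\sigma^2$.
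\end{lemma}
\begin{proof}
Use the Hoeffding decomposition $f=\sum_Jf^J$, indexed by sets $J$ of variables. It is linear in $f$, its terms are orthogonal, $f^\varnothing=\E f$, and $f_\sigma^J=0$ unless $J\subseteq I_\sigma$. For $J\ne\varnothing$, the Cauchy--Schwarz inequality gives
\[
(\E_\sigma f_\sigma^J)^2\le\Pr_\sigma[J\subseteq I_\sigma]\cdot\E_\sigma(f_\sigma^J)^2\le p\,\E_\sigma(f^J_\sigma)^2.
\]
Take expectations over $\xi$ and sum over $J\neq\varnothing$.
\end{proof}

\section{Noisy Random CP Decompositions Cannot Be Compressed}\label{sec:average}

Fix an even $q\ge4$. Let $g$ be a large power of $4$, and set
\begin{equation}\label{eq:params}
n=g^{5q+3},\qquad N=n^q,\qquad R=n^{q/2+1},\qquad\mu=g^{-2}.
\end{equation}
Note that $R\le N$. Asymptotic notation refers to $g\to\infty$.

\begin{definition}[Hard Instance]\label{def:hard}
Given \textbf{tables} $x_1,\dots,x_q:[R]\times[n]\to\{\pm1\}$, define tensors in $\R^{[n]^q}$ by
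\[
X_r=x_1(r,\cdot)\otimes\cdots\otimes x_q(r,\cdot),\qquad S=\frac1{\sqrt R}\sum_{r=1}^RX_r,\qquad A=(1-\omega)\odot(S+Z/g).
\]
Here $Z$ has i.i.d.\ $N(0,1)$ entries, and the independent \textbf{mask} $\omega$ has i.i.d.\ entries in $\{0,1\}$ with mean $\mu$.
\end{definition}

\begin{theorem}\label{thm:average}
Under Assumption~\ref{as:pca}, no randomized polynomial-time algorithm $\calC$, which reads its input to $n$ binary places and outputs a tensor in $\R^{[n]^q}$, has both of the following properties for infinitely many $g$.
\begin{enumerate}
\item[(i)] Over all inputs and coin tosses, its outputs have at most $\exp(n^{q-1})$ sign patterns.
\item[(ii)] For uniformly random tables, $\|\calC(A)-S\|_F\le\sqrt N/10$ with probability at least $0.99$.
\end{enumerate}
\end{theorem}

Suppose that $\calC$ exists. Throughout this appendix the tables are uniformly random. Replace $\calC(A)$ by $\theta\,\calC(\theta A)$, where $\theta$ is a uniform sign. Given $\omega$, the pairs $(S,A)$ and $(-S,-A)$ have the same law. Hence (ii) still holds, the number of sign patterns at most doubles, and $\chi:=\sign\calC(A)$ satisfies
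\begin{equation}\label{eq:odd}
\E[\chi\mid\omega]=0.
\end{equation}
Let $H=\omega\odot\chi$. This tensor records the predicted signs of the entries that $\calC$ did not see.

\subsection{Compression Predicts the Masked Entries}

\begin{lemma}\label{lem:predict}
For large $g$, the following hold.
\begin{enumerate}
\item[(a)] $\E\ip H{X_1}\ge\mu N/(7\sqrt R)$.
\item[(b)] $\E\ip H{X_1}^2=O(N^2\log N/R)$.
\item[(c)] Fix $a\in[n]^q$. Let $\xi_r=(x_1(r,a_1),\dots,x_q(r,a_q))$ and $\phi(\xi_1)=\E[H_a\mid\xi_1,\ \omega_a=1]$. Then $\E\,\phi(\xi_1)^2\le1/R$.
\end{enumerate}
\end{lemma}
\begin{proof}
The $R$ rows $(x_i(r,\cdot))_{i\le q}$ are i.i.d., and $A$ is symmetric in them. Thus the joint law of $\omega$, $H$ and row $r$ does not depend on $r$. We use this in all three parts.

(a) Let $B=\calC(A)$. Each entry satisfies $\chi_aS_a\ge|S_a|-2|B_a-S_a|$. So $\ip\chi S\ge\|S\|_1-N/5$ on the event in (ii), while $\ip\chi S\ge-\|S\|_1$ always. Since $\E S_a^2=1$ and $\E S_a^4\le3$, H\"older's inequality gives $\E|S_a|\ge1/\sqrt3$. By Cauchy--Schwarz, the failure event contributes at most $N/10$ to $\E\|S\|_1$. Therefore
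\[
\E\ip\chi S\ge N/\sqrt3-N/5-2N/10\ge N/6.
\]
Let $\mathcal X$ be the fixed set of possible sign patterns, so that $\log|\mathcal X|\le2N/n$. Condition on $S$. For each fixed $\chi'\in\mathcal X$, Hoeffding's lemma shows that $\sum_a(\mu-\omega_a)\chi'_aS_a$ is centered and subgaussian, with variance proxy $\|S\|_F^2/4$. Consequently
\[
\E\max_{\chi'\in\mathcal X}\sum_a(\mu-\omega_a)\chi'_aS_a\le\E\|S\|_F\sqrt{\tfrac12\log|\mathcal X|}\le N/\sqrt n=o(\mu N).
\]
It follows that $\E\ip HS\ge\mu N/6-o(\mu N)\ge\mu N/7$. By symmetry, $\E\ip HS=\sqrt R\,\E\ip H{X_1}$.

(b) As vectors, the $X_r$ satisfy $\E X_rX_r^\top=I$ and $\|X_r\|_F^2=N$. Also $\|H\|_F^2\le N$. By symmetry and Lemma~\ref{lem:chernoff},
\[
R\,\E\ip H{X_1}^2=\E\sum_r\ip H{X_r}^2\le N\,\E\Big\|\sum_rX_rX_r^\top\Big\|_2\le N(2R+N\log N).
\]

(c) Condition on $\omega_a=1$. The variables $\phi(\xi_r)$ are independent, and have mean zero by \eqref{eq:odd}. By symmetry, $\E[H_a\phi(\xi_r)]=\E\phi^2$ for every $r$. Since $|H_a|\le1$,
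\[
R\,\E\phi^2=\E\Big[H_a\sum_r\phi(\xi_r)\Big]\le\sqrt{R\,\E\phi^2}.\qedhere
\]
\end{proof}

\subsection{Prediction Solves Tensor PCA}

Set $m=g^{10}$, $M=nm=g^{5q+13}$ and $\gamma=g/\sqrt R$. Then
\begin{equation}\label{eq:gamma}
R=g^3M^{q/2},\qquad\gamma=g^{-1/2}M^{-q/4}=M^{-q/4-\alpha}\quad\text{with }\alpha=\frac1{10q+26}.
\end{equation}
We will distinguish $Y=Z$ from $Y=\gamma X+Z$ in $\R^{[M]^q}$, where $X=v_1\otimes\cdots\otimes v_q$.

Split $[M]$ into $n$ groups of size $m$. A \emph{selection} $\sigma$ picks one index from each group in each mode, uniformly and independently. It determines a subtensor $Y^\sigma\in\R^{[n]^q}$ of any $Y\in\R^{[M]^q}$. For $e\in[M]^q$, we write $e\in\sigma$ if all $q$ coordinates of $e$ are picked. In that case $e$ appears in the subtensor at the position $a(e)\in[n]^q$ given by its groups. Algorithm~\ref{alg:test} hides a subtensor of the unknown spike among $R-1$ fresh components, and averages the resulting predictions.

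\begin{algorithm}[h]
\caption{A test for tensor PCA built from the compression algorithm $\calC$.}\label{alg:test}
\begin{algorithmic}
\Require $Y\in\R^{[M]^q}$
\State Draw a mask $\Omega\in\{0,1\}^{[M]^q}$ with i.i.d.\ entries of mean $\mu$.
\For{$e\in[M]^q$}
\For{$M^q$ independent trials}
\State Draw a selection $\sigma$ conditioned on $e\in\sigma$, and fresh random components $X_2,\dots,X_R$.
\State $A\gets(1-\Omega^\sigma)\odot\big(Y^\sigma/g+R^{-1/2}\sum_{r\ge2}X_r\big)$
\State $H\gets\Omega^\sigma\odot\sign\calC(A)$
\EndFor
\State $\widehat H_e\gets$ the average of $H_{a(e)}$ over the trials
\EndFor
\State $\Theta\gets\ip{\widehat H}Y/\|\widehat H\|_F$, or $0$ if $\widehat H=0$
\State \Return ``planted'' if $\Theta>g^{1/4}$, and ``null'' otherwise
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:average}]
Algorithm~\ref{alg:test} runs in polynomial time. It needs only polynomially many bits of $Y$, because $g$ and $\sqrt R$ are powers of two and an additive error of $1$ in $\Theta$ will not matter.

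The tensor $\widehat H$ is supported on the masked entries, and is computed without reading $Y$ there. Condition on everything except the masked entries of $Z$. If $\widehat H\ne0$, then $\Theta$ is Gaussian with variance $1$. Its mean is $0$ in the null case, where the test therefore errs with probability $o(1)$. In the planted case its mean is $\gamma\ip{\widehat H}X/\|\widehat H\|_F$, which we now bound from below.

For any fixed $\sigma$, we have $Y^\sigma/g=X^\sigma/\sqrt R+Z^\sigma/g$. So the tensor $A$ formed in a trial is distributed as in Definition~\ref{def:hard}, with $X_1=X^\sigma$ and $\omega=\Omega^\sigma$. Let $H^\sigma$ be the expectation of $H$ over $X_2,\dots,X_R$ and the coins of $\calC$, and put
\[
\overline H_e=\E_\sigma\big[H^\sigma_{a(e)}\mid e\in\sigma\big].
\]
Given the input and the mask, $\widehat H$ has mean $\overline H$, and $\E\|\widehat H-\overline H\|_F^2\le1$. We apply Lemma~\ref{lem:var} twice. The independent variables are the coordinates of $v_1,\dots,v_q$ and the pairs $(Z_e,\Omega_e)$.

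\paragraph{The numerator.}
Since $\Pr[e\in\sigma]=m^{-q}$, we have $\ip{\overline H}X=m^q\,\E_\sigma\ip{H^\sigma}{X^\sigma}$. By Lemma~\ref{lem:predict}(a), its mean is at least $\mu M^q/(7\sqrt R)$. A selection uses each variable with probability at most $1/m$. Lemma~\ref{lem:var}, Jensen's inequality and Lemma~\ref{lem:predict}(b) give
\[
\Var\ip{\overline H}X=O\Big(\frac{M^{2q}\log N}{mR}\Big).
\]
The ratio of the variance to the squared mean is $O(\log N/(m\mu^2))=o(1)$. Moreover, with probability $1-o(1)$ we have $|\ip{\widehat H-\overline H}X|\le gM^{q/2}$. This is $o(\mu M^q/\sqrt R)$, because $R\le n^q$. By Chebyshev's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:num}
\ip{\widehat H}X\ge\frac{\mu M^q}{8\sqrt R}.
\end{equation}

\paragraph{The denominator.}
Fix $e$, and condition on $(Z_e,\Omega_e)$ and on $\xi=(v_1(e_1),\dots,v_q(e_q))$. If $\Omega_e=0$, then $\overline H_e=0$. If $\Omega_e=1$, then $Z_e$ is never read, and the conditional mean of $\overline H_e$ is $\phi(\xi)$ from Lemma~\ref{lem:predict}(c), with $a=a(e)$. Each remaining variable involves an index that is not a coordinate of $e$ in its mode. A selection conditioned on $e\in\sigma$ therefore uses it with probability at most $1/m$. By Lemma~\ref{lem:var}, the conditional variance of $\overline H_e$ is at most $1/m$.

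Hence $\E\overline H_e^2\le1/m+1/R\le2/m$, and $\E\|\widehat H\|_F^2\le2M^q/m+1$. By Markov's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:den}
\|\widehat H\|_F^2\le gM^q/m.
\end{equation}

Combining \eqref{eq:gamma}, \eqref{eq:num} and \eqref{eq:den}, the conditional mean of $\Theta$ is, with probability $1-o(1)$, at least
\[
\frac g{\sqrt R}\cdot\frac{\mu M^q}{8\sqrt R}\cdot\sqrt{\frac m{gM^q}}=\frac{g^{7/2}M^{q/2}}{8R}=\frac{\sqrt g}8.
\]
So the test also errs with probability $o(1)$ in the planted case, contradicting Assumption~\ref{as:pca}.
\end{proof}

\section{Pseudorandom CP Decompositions Inside a Strip}\label{sec:simulate}

Fix a $c$-strip $\calG=(V,E)$ and integers $j\ge1$ and $n\ge j+2$. Give each wire $\pi$ a \emph{register} $r_\pi$, which ranges over $[n]^j$ if $\pi$ is a path and over $[n]^{2j}$ if $\pi$ is a cycle. The tuple $r=(r_\pi)_\pi$ then ranges over $\calR=[n]^{jc}$.

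\subsection{Sharing a Register Along a Wire}

\begin{lemma}\label{lem:wire}
For each wire $\pi$ there is a set of at most $(|V|n)^{j+2}$ labels, and a rule at each vertex of $\pi$ that looks at the labels of the incident edges of $\pi$ and either rejects or decodes a value of $r_\pi$, such that:
\begin{enumerate}
\item if no vertex rejects, then all vertices decode the same value;
\item each value of $r_\pi$ arises from exactly one labeling that no vertex rejects.
\end{enumerate}
\end{lemma}
\begin{proof}
On a path, the labels are the register values, and the interior vertices check equality.

Now let $\pi$ be a cycle with edges $e_1,\dots,e_\ell$ in cyclic order. The squared norms of the vectors in $[n]^{j+2}$ take at most $(j+2)n^2$ values. So some sphere $\Sigma$ about the origin contains at least $n^j/(j+2)$ of these vectors. We may therefore identify the $n^{2j}$ register values with a set $\mathcal P$ of pairs $(u,v)\in[n]^{j+2}\times[n]^{j+2}$ with $v\in\Sigma$.

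Take the labels $z_1,\dots,z_\ell$ in $[\ell n]^{j+2}$. The vertex between $e_i$ and $e_{i'}$ decodes $(u,v)\in\mathcal P$ if
\[
z_i=u+(i-1)v\qquad\text{and}\qquad z_{i'}=u+(i'-1)v,
\]
and rejects if there is no such pair. The pair is unique, since $i\ne i'$.

Suppose no vertex rejects. Then the differences $z_{i+1}-z_i$, for $i<\ell$, all lie on $\Sigma$. Their average $(z_\ell-z_1)/(\ell-1)$ also lies on $\Sigma$, by the rule at the vertex between $e_\ell$ and $e_1$. By strict convexity of the ball, the differences are equal, so every vertex decodes $(z_1,z_2-z_1)$. Conversely, each $(u,v)\in\mathcal P$ arises from exactly the labeling $z_i=u+(i-1)v$.
\end{proof}

\subsection{Running Programs Along the Strip}

\begin{definition}[Program]
A \textbf{program} of length $T$ and width $D$ takes an input $(r,a)\in\calR\times[n]$ and starts in the state $s_0=1\in[D]$. For $\tau=1,\dots,T$, it computes
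\[
y_\tau=\psi_\tau(r_{\pi_\tau},a)\in[n],\qquad s_\tau=\Phi_\tau(s_{\tau-1},y_\tau)\in[D].
\]
It outputs $\mathrm{out}(s_T)\in\{\pm1\}$. The wires $\pi_\tau$ and the functions $\psi_\tau$, $\Phi_\tau$ and $\mathrm{out}$ are arbitrary, but fixed in advance.
\end{definition}

We next place a $q$-mode tensor on the vertices of $\calG$, which have mode dimension $n_0$. Partition the blocks into $q$ \emph{runs} of consecutive blocks. In each block $V_l$ choose a vertex, called its \emph{port}, and a map $\lambda_l:[n]\to[n_0]$. We require that within each run the values $\lambda_l(a)$ jointly determine $a$.

Send $(a_1,\dots,a_q)\in[n]^q$ to the index in $[n_0]^V$ that equals $\lambda_l(a_i)$ at the port of each block $V_l$ of run $i$, and equals $1$ at every other vertex. This map is injective. Filling all other entries with zeros gives a linear isometry $\iota:\R^{[n]^q}\to\R^{[n_0]^V}$.

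\begin{lemma}[Simulation]\label{lem:simulate}
Suppose that every run has at least $T$ blocks, and that $x_1,\dots,x_q:\calR\times[n]\to\{\pm1\}$ are computed by programs of length $T$ and width $D$. Then
\[
\iota\Big(\sum_{r\in\calR}x_1(r,\cdot)\otimes\cdots\otimes x_q(r,\cdot)\Big)
\]
is a network on $\calG$ of rank at most $(|V|n)^{j+2}\,n^2D$.
\end{lemma}
\begin{proof}
Pad the program for $x_i$ with idle steps, so that it has one step for each block of run $i$. Write $\pi_l,\psi_l,\Phi_l$ for the step assigned to $V_l$. Choose a vertex of $V_l$ on the wire $\pi_l$, and call it the \emph{reader} of the block. Between each two consecutive blocks of the same run, choose an edge and call it a \emph{link}.

The label of an edge has up to two parts. An edge on a wire carries a label from Lemma~\ref{lem:wire}. In addition, an edge inside a block carries a triple in $[n]\times[D]\times[n]$, and a link carries a pair in $[n]\times[D]$. Since the wires are edge-disjoint, the number of labels on each edge is within the claimed bound.

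Let $v\in V_l$, and let $i_v\in[n_0]$ be its open index. Define $U_v$ as the sum, over $(a,s,y)\in[n]\times[D]\times[n]$, of the indicator that all of the following conditions hold.
\begin{enumerate}
\item The vertex $v$ does not reject on any wire through it.
\item Every edge at $v$ inside $V_l$ carries $(a,s,y)$.
\item If $v$ is the reader, then $y=\psi_l(r_{\pi_l},a)$, where $r_{\pi_l}$ is the value that $v$ decodes.
\item If $v$ is on the link from $V_{l-1}$, that link carries $(a,s)$. If $v$ is on the link to $V_{l+1}$, that link carries $(a,\Phi_l(s,y))$. If $V_l$ begins its run, then $s=1$.
\item If $v$ is the port, then $i_v=\lambda_l(a)$. Otherwise $i_v=1$.
\end{enumerate}
At the port of the last block of each run, multiply each summand by $\mathrm{out}(\Phi_l(s,y))$.

Expand the contraction as a sum over all edge labels and all the triples at the vertices. By condition 1 and Lemma~\ref{lem:wire}, the wire labelings that can contribute correspond one-to-one to the values $r\in\calR$, and every reader decodes its part of $r$ correctly. Blocks are connected, so condition 2 forces the vertices of a block to use the same triple. Conditions 3 and 4 force all blocks of run $i$ to use the same value $a_i$, and force their pairs $(s,y)$ to follow the execution of the program on $(r,a_i)$.

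Thus there is exactly one nonzero term for each $(r,a_1,\dots,a_q)$. Its value is $\prod_ix_i(r,a_i)$. By condition 5, it contributes to the entry that $\iota$ assigns to $(a_1,\dots,a_q)$.
\end{proof}

If $\calG$ has a single wire, then \emph{every} table has a program of length $1$ and width $2$, because $\psi_1$ sees all of $(r,a)$. With several wires we use pseudorandom tables.

\subsection{Pseudorandom Tables with Narrow Programs}

\begin{lemma}\label{lem:prf}
Suppose Assumption~\ref{as:prg} holds. Fix $j$ and $c$, and let $d=jc+1$. There is a distribution on functions $F:\calR\times[n]\to\{\pm1\}$ such that:
\begin{enumerate}
\item[(a)] polynomial-size circuits have advantage $n^{-\omega(1)}$ in distinguishing any fixed number of independent copies of the full table of $F$ from uniformly random tables;
\item[(b)] every $F$ in the support has a program of length $dt^{d-1}$ and width $O(n)$.
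\end{enumerate}
\end{lemma}
\begin{proof}
Identify $\calR\times[n]$ with $[n]^d$, and index the outputs of $\mathsf{Gen}_n$ by $[n]^2$. Let $F_1:[n]\to\{\pm1\}$ be uniformly random. For $1\le i<d$, define $F_{i+1}:[n]^{i+1}\to\{\pm1\}$ by
\[
F_{i+1}(u_1,\dots,u_{i-1},\cdot,\cdot)=\mathsf{Gen}_n\big(F_i(u_1,\dots,u_{i-1},\cdot)\big),
\]
and let $F=F_d$.

(a) In hybrid $i$, choose $F_i$ uniformly at random and derive $F_d$ from it. Hybrid $1$ is our distribution and hybrid $d$ is uniform. Passing from hybrid $i$ to hybrid $i+1$ replaces $n^{i-1}$ independent outputs of $\mathsf{Gen}_n$ by uniform strings. There are polynomially many replacements in all, even for several independent copies. Each changes the acceptance probability by $n^{-\omega(1)}$.

(b) Write output $(u,p)$ of $\mathsf{Gen}_n$ as a predicate $P_{u,p}:\{\pm1\}^t\to\{\pm1\}$ applied to the input positions $\Gamma_1(u,p),\dots,\Gamma_t(u,p)$. Then
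\[
F_{i+1}(u_1,\dots,u_i,p)=P_{u_i,p}\Big(\big(F_i(u_1,\dots,u_{i-1},\Gamma_h(u_i,p))\big)_{h=1}^t\Big).
\]
Unrolling this identity expresses $F(u_1,\dots,u_d)$ as the value of a complete $t$-ary tree of depth $d-1$. Each node is a value $F_i(u_1,\dots,u_{i-1},p)$, which is specified by the input and a single pointer $p\in[n]$.

The program visits the $t^{d-1}$ leaves in turn, and restarts from the root each time. A visit takes $d$ steps. The first step reads $u_d$ and sets $p=u_d$. Then, for $i=d-1,\dots,1$, it reads $u_i$, records the truth table of $P_{u_i,p}$, and replaces $p$ by $\Gamma_h(u_i,p)$, where $h$ is the next branch toward the current leaf. The last of these steps also records the bit $F_1(p)$.

Each step reads either $a$ or one digit of one register. The state consists of $p$ and a record of $O(1)$ bits. The final record contains every predicate and every leaf value of the tree, so it determines the output.
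\end{proof}

\section{Proof of the Lower Bound}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\[
j=\Big\lceil\frac{12c+5+\beta}\eta\Big\rceil,\qquad q=2jc-2,\qquad d=jc+1,\qquad\zeta=\frac1{4(5q+3)(j+6)}.
\]
Let $T=dt^{d-1}$, or $T=1$ in the single-wire case, and let $L_0=qT$. For a large power of four $g$, take $n,N,R$ from \eqref{eq:params}. Then $R=n^{jc}$, and we identify $[R]$ with $\calR$. The target rank is
\[
k=n^{j+6},\qquad\text{so that}\quad k^\zeta=g^{1/4}.
\]

We write $n_0$ for the mode dimension of the network instance. In case (a), take $n_0=n$, split the fixed strip into $q$ runs of at least $T$ blocks, and let every $\lambda_l$ be the identity. In case (b), take $n_0=2$ and the strip of length $L=q\log_2n$. Split it into $q$ runs of $\log_2n\ge T$ blocks, and let the maps $\lambda_l$ of a run give the binary digits of their argument. In both cases $|V|=O(\log n)$, so a dense tensor on $\calG$ has $\poly(n)$ entries.

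Suppose that an algorithm as in the theorem exists. Define $\calC$ as follows. On input $A\in\R^{[n]^q}$, truncate the entries to $n$ binary places to get $A'$. Run the algorithm $n$ times on $(\calG,k,\iota(A'))$, and keep the output closest to $\iota(A')$. Return the tensor $B\in\R^{[n]^q}$ formed by its entries at the $N$ positions used by $\iota$. This takes time $\poly(n)$. We check the two properties in Theorem~\ref{thm:average}.

\paragraph{Part 1: Few sign patterns.}
In both cases $(n_0L)^\beta=O(n^\beta)$. By the choice of $j$, the output size is
\[
O\big(n^\beta k^{2c-\eta}\big)=O\big(n^{2jc+12c+\beta-\eta j}\big)=O\big(n^{2jc-5}\big),
\]
which is at most $n^{q-2}$ for large $g$. By Lemma~\ref{lem:warren}, $B$ has at most $(16eN)^{n^{q-2}}\le\exp(n^{q-1})$ possible sign patterns.

\paragraph{Part 2: Accuracy on tables with programs.}
For arbitrary tables $x=(x_1,\dots,x_q)$, form $S$ and $A$ as in Definition~\ref{def:hard}. Let $f(x)$ be the probability, over $Z$, $\omega$ and the coins of $\calC$, of the event
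\begin{equation}\label{eq:bad}
\|B-S\|_F>(1+\sqrt g)\,\|A'-S\|_F.
\end{equation}
Suppose that every $x_i$ has a program of length $T$ and width $O(n)$. By Lemma~\ref{lem:simulate}, $\iota(S)$ is a network on $\calG$ of rank $O(|V|^{j+2}n^{j+5})\le k$. For large $g$, the approximation factor is at most $\sqrt g$. If any of the $n$ runs succeeds, then $\|B-A'\|_F\le\sqrt g\,\|A'-S\|_F$, and \eqref{eq:bad} fails by the triangle inequality. Hence $f(x)\le3^{-n}$ for all such tables.

\paragraph{Part 3: Accuracy on random tables.}
We claim that $\E f(x)=o(1)$ for uniformly random tables. With a single wire this is immediate, since Part 2 applies to all tables.

Otherwise, consider a randomized circuit that receives $x$, computes $S$, samples $A'$ to within total variation distance $o(1)$, runs $\calC$, and accepts if \eqref{eq:bad} holds. It has polynomial size. By Lemma~\ref{lem:prf}(b) and Part 2, it accepts with probability $o(1)$ when the $x_i$ are independent copies of $F$. By Lemma~\ref{lem:prf}(a), the same holds for uniform tables. This proves the claim.

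For uniform tables, $\E\|A-S\|_F^2\le\mu N+N/g^2=2N/g^2$. By Markov's inequality, $\|A'-S\|_F\le2g^{-3/4}\sqrt N$ with probability $1-o(1)$. Together with the claim, this shows that with probability $1-o(1)$,
\[
\|B-S\|_F\le(1+\sqrt g)\cdot2g^{-3/4}\sqrt N\le\sqrt N/10.
\]
So $\calC$ has both properties for all large $g$, contradicting Theorem~\ref{thm:average}.
\end{proof}

\section{Matching Upper Bounds and Corollaries}\label{sec:upper}

\begin{theorem}[Bicriteria Tensor Train Approximation \cite{MWZ22}]\label{thm:mwz}
There is an algorithm that, given a tensor $A$ with $L$ modes of dimension $n'$, a rank $k'$ and $\eps\in(0,1)$, outputs a tensor train of rank $O(Lk'\eps^{-1}\log L)$. With probability at least $2/3$, its distance from $A$ is at most $1+\eps$ times that of the best tensor train of rank $k'$. It uses $O(L\cdot\nnz(A))+n'\poly(Lk'/\eps)$ arithmetic operations.
\end{theorem}

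\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Merge the modes of each block into a single mode, padded with zeros to dimension $n^b$. By condition 2 of Definition~\ref{def:strip}, the flattening of a rank-$k$ network that separates the first $l$ blocks from the rest has rank at most $k^c$. The network is therefore a tensor train of rank at most $k^c$ \cite{Ose11}. Apply Theorem~\ref{thm:mwz} with $k'=k^c$. The output has rank $K=O(Lk^c\eps^{-1}\log L)$ and at most $Ln^bK^2$ parameters. When $\calG$ is a ring, this train is already a ring in which one edge has a single label.

Now let $\calG$ be a grid or torus with vertices $(i,l)\in[w]\times[L]$, where $w\ge3$. Place the $l$-th core of the train at $(2,l)$. Write the index shared by cores $l$ and $l+1$ as a pair in $[\lceil\sqrt K\rceil]^2$, padding with zeros. Send its first coordinate along the edge from $(2,l)$ to $(2,l+1)$. Send its second coordinate along the path
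\[
(2,l),\ (i,l),\ (i,l+1),\ (2,l+1),
\]
where $i=1$ for odd $l$ and $i=3$ for even $l$. All these routes are edge-disjoint.

Finally, route the open index of each vertex along its column to row $2$. This multiplies the number of labels on an edge by at most $n^w$. Vertices outside row $2$ only pass indices through, using products of Kronecker deltas. The result is the same tensor, written as a network on $\calG$ of rank at most $n^w\lceil\sqrt K\rceil$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
The stated exponents are achieved by Theorem~\ref{thm:upper}. For the lower bounds, a network of rank $\poly(n,L)\,k^\rho$ on $\calG$ is the value of a polynomial map of degree $|V|$ in $\poly(n,L)\,k^{\rho\deg(\calG)}$ variables. Each of its entries can be computed in polynomial time by contracting one block at a time. Theorem~\ref{thm:lower}(b) thus forces $\rho\ge2c/\deg(\calG)$. The pair $(c,\deg(\calG))$ is $(2,2)$ for the ring, $(w,4)$ for the grid, and $(2w,4)$ for the torus.
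\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:degtw}]
In the $w\times L$ grid, replace each edge between consecutive columns by $\Delta$ internally disjoint paths of length two. The maximum degree is at most $2\Delta+2$. The grid has a tree decomposition of width at most $w$, and each new vertex can be placed in an extra bag of size three. So the treewidth is at most $w$.

Let block $l$ consist of column $l$ and the new vertices between columns $l$ and $l+1$. Each block is connected, exactly $\Delta w$ edges join consecutive blocks, and each row splits into $\Delta$ edge-disjoint paths. The graph is therefore a $\Delta w$-strip, and Theorem~\ref{thm:lower}(b) applies.
\end{proof}

\section{Additional Related Work}\label{sec:related}

The exponent $O(\deg\cdot\tw)$ in \cite{MWZ22} comes from the contraction orders of Markov and Shi \cite{MS08}. Caro, McHugh and Strelchuk \cite{CMS26} use related graph parameters to simplify networks and to perform agnostic tomography. Barthel \cite{Bar26} compares the cost of trains and trees for simulating lattice systems, including tori. Cedillo Vayson de Pradenne and Cotler \cite{CC26} give proper agnostic learners for networks without cycles.

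Two other difficulties with rings are well known. The set of rank-$k$ rings need not be closed \cite{LQY12}, and the least squares objective has spurious local minima \cite{CLL20}. Our lower bound relies on neither. The nearby network in Lemma~\ref{lem:simulate} is exact rather than a limit, and the algorithm is arbitrary.

Barak and Moitra \cite{BM16} and Foster and Risteski \cite{FR19} relate tensor completion to random XOR problems. In those settings only a polynomially small fraction of the entries is observed, whereas Problem~\ref{prob:main} provides the whole tensor.

\end{document}
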